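# Stopping aging by repair in networks of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interdependent network model of aging, nodes fail at random, failures cascade, and a node can be repaired only while a fraction $I$ of its neighbors is alive. We ask when a finite repair effort at each node can hold off aging forever, for the stochastic process on undirected networks of bounded degree. A node can be preserved if and only if it lies in no finite irreparable set, and one periodic schedule preserves all such nodes without monitoring. Our main theorem concerns uniform repair at a sufficiently large constant rate. This succeeds whenever the nodes can be given weights, of bounded ratio across edges, such that a fixed fraction of the weight of every finite set is repairable. Some such condition is needed: we construct a network that the periodic schedule preserves but that dies under uniform repair at every rate. On $\mathbb Z^d$ with any finite symmetric neighborhood, aging can be stopped exactly when $I\le 1/2$. For $I>1/2$ it is inevitable in every network of polynomial growth.

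---

A system of mutually dependent parts can age even when its parts do not, because each failure weakens the rest and makes them harder to mend. Vural, Morrison and Mahadevan [1] turned this observation into a network model. They found a repair rate at which lifespan appears to diverge, and asked whether non-uniform repair can do better. Sun, Michaels and Mahadevan [2] then treated repair as a control problem. Their mean-field equation sees the network only through its mean degree, and its linearization recommends perpetual repair on an infinite horizon. Their simulations on random and scale-free networks suggest that topology matters little. They left spatial organization and fluctuations for future work.

Before a perpetual protocol is optimized, one needs to know whether any protocol can keep the system alive. The closest rigorous results concern noisy threshold automata. On $\mathbb Z^d$, Toom proved that a monotone binary automaton is stable under small noise exactly when it erases finite islands [3]. His argument has since been simplified and extended [4–7]. A separate method uses expansion [8–10], and trees and hyperbolic tessellations have been treated in [11–14]. De Gaspari [14] gives several sufficient conditions on general graphs, and notes that the relation between erasure and stability is unclear there. In these automata damage moves at bounded speed, whereas a cascade can travel arbitrarily far at once.

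Here we study the stochastic model, with complete cascades, on undirected networks of bounded degree. Theorem 1 determines exactly which nodes can be preserved by a protocol of finite intensity. Theorem 2, the main result, gives one sufficient condition for the uniform protocols of [2] to stop aging. It covers lattices and expanders together, and it is implied by each of the conditions in [14]. The new step is to run Toom's argument along random paths drawn from two flows, and to sum over these paths by Hölder duality. Theorem 3 shows that Toom's erasure criterion fails for this model on general networks. The order of repairs can therefore decide between indefinite survival and certain death.

## Network model of aging and repair

### Stochastic model

Let $G=(V,E)$ be a finite or countable undirected graph with degrees between $1$ and $\Delta$, where $\Delta\ge2$. Write $B(v,R)$ and $B(Y,R)$ for the nodes within distance $R$ of a node $v$ or a set $Y$. Given the interdependence $I\in(0,1)$, put $k_v=\lceil I\deg v\rceil$. Statements in which $I$ does not appear hold for arbitrary thresholds $1\le k_v\le\deg v$.

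A node $v$ is *supported* if at least $k_v$ of its neighbors are alive. All nodes are alive at time $0$, and the network evolves by three rules.

1. Each node dies at the marks of an independent Poisson process of rate $f>0$.
2. Unsupported nodes die immediately, one after another, until no live node is unsupported.
3. A repair attempt revives a dead node if and only if that node is supported.

A *protocol of intensity $r$* gives each node a set of repair opportunities. These are independent of the failure marks, and each node has on average at most $rt$ of them in $(0,t]$. The controller may use any information to decide which opportunities become attempts. Simultaneous attempts are carried out one at a time. Two protocols will be important.

- In *uniform repair*, attempts arrive as independent Poisson processes of rate $r$. The protocols $r(t)\le r$ of [2], with or without feedback, discard some of these attempts.
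- In a *sweep* of period $\tau$, the nodes are attempted in a fixed order at times $\tau,2\tau,\dots$. The intensity is $1/\tau$.

The rules are monotone: discarding attempts or adding failures can only enlarge the dead set. On an infinite network, we hold all nodes outside a finite set $U$ alive and take the increasing limit of the dead sets as $U\uparrow V$. Our upper bounds on death probabilities are uniform in $U$, so we fix $U$ throughout. A set $T\subset U$ is *closed* if every $v\in U\setminus T$ has at least $k_v$ neighbors outside $T$. The cascade from $Y\subset U$ ends at the smallest closed set containing $Y$, denoted $[Y]$.

For a network of $N$ nodes, the mean vitality $\Phi(t)$ is the expected fraction of live nodes. Adapting the cutoff of [2], we call $\inf\{t:\Phi(t)\le0.1\}$ the *lifespan*.

### Scars and cascades

For a finite set $S$, define
$$\operatorname{Rep}(S)=\{v\in S: v\text{ has at least }k_v\text{ neighbors outside }S\},\qquad \Theta(S)=S\setminus\operatorname{Rep}(S).$$
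A *scar* is a finite nonempty set with $\operatorname{Rep}(S)=\emptyset$. Once entirely dead, it stays dead. A finite union of scars is a scar. This obstruction is well known in the study of threshold dynamics [3,14,15].

Let $e(S)$ count the edges inside $S$, let $e(S,S')$ count those between disjoint sets, and put $\operatorname{vol}S=\sum_{v\in S}\deg v$. If $S$ contains no scar, its nodes can be revived one at a time. Counting the live neighbors of each node at its revival gives
$$\sum_{v\in S}k_v\le e(S)+e(S,V\setminus S).\tag{1}$$

Because edges are undirected, this also limits cascades. The following count is a form of the energy argument of Goles and Olivos [16]. The *causes* of a node killed in a cascade are its neighbors that were dead before it.

**Lemma 1.** *Let $X$ be a finite set of nodes killed by rule 2 in one cascade, and suppose that $X$ contains no scar. Let $\partial X$ be the set of their causes outside $X$. Then $|X|\le\Delta|\partial X|$.*

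*Proof.* Each $v\in X$ has at least $\deg v-k_v+1$ causes, so
$$\sum_{v\in X}(\deg v-k_v+1)\le e(X)+e(X,\partial X).$$
Add (1) and use $\operatorname{vol}X=2e(X)+e(X,V\setminus X)$. This gives $|X|\le e(X,\partial X)$. ∎

We also need a standard counting bound. In a graph with some vertices marked, call a finite nonempty set *$M$-dense* if it is connected and at least a fraction $1/M$ of it is marked.

**Lemma 2.** *Let the degrees be at most $\Gamma$, and mark vertices independently with probability at most $\varepsilon$. Let $\eta\in(0,1)$. If $\varepsilon$ is small enough in terms of $\Gamma,M,\eta$, then for every $s\ge1$ a given vertex lies in an $M$-dense set of size at least $s$ with probability at most $\eta^s$.*

*Proof.* At most $\Gamma^{2i}$ connected sets of size $i$ contain the vertex, since each is traced by a walk around a spanning tree. Each is $M$-dense with probability at most $2^i\varepsilon^{i/M}$. Choose $\varepsilon$ with $2\Gamma^2\varepsilon^{1/M}\le\eta/2$ and sum over $i\ge s$. ∎

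## Control of network aging

### Ordered repair protocols

If the controller may choose the order of repairs, scars are the only obstacle.

**Theorem 1.** *Let $H$ be the set of nodes that lie in no scar.*

*(a) Under any protocol of finite intensity, every node outside $H$ almost surely dies permanently.*

*(b) For each $\delta\in(0,1)$ there is a sweep of intensity $C(\Delta,\delta)f$ under which each node of $H$, at each time, is dead with probability at most $\delta$.*

*Proof.* (a) Let $S$ be a scar with at most $m$ nodes. Fix $a\ge1$, put $n=\lceil amrt\rceil$, and cut $(0,t]$ into $2n$ equal intervals. By Markov's inequality, with probability at least $1-1/a$ there are at most $n$ opportunities on $S$. At least $n$ intervals then contain none. If every node of $S$ fails in one such interval, $S$ is dead forever. Hence
$$P(S\text{ is not entirely dead at time }t)\le\frac1a+\exp\left[-n\,(1-e^{-ft/(2n)})^m\right].\tag{2}$$
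Let $t\to\infty$ and then $a\to\infty$.

(b) Every finite nonempty $S\subset H$ contains a node $v$ with at least $k_v$ neighbors in $H\setminus S$. Otherwise $S$, together with finitely many scars covering its neighbors outside $H$, would be a scar. Thus the network induced on $H$, with the original thresholds, has no scars. By monotonicity it suffices to treat this network.

We claim that $H$ has a total order in which every node $v$ has at least $k_v$ earlier neighbors. For a finite $S\subset H$, put $H\setminus S$ first and then list $S$ in an order of revival. The requirement then holds on $S$. A diagonal argument along an exhaustion of $H$ proves the claim.

A sweep in this order revives every node. Between sweeps, the dead set lies in $[Y]$, where $Y$ is the set of nodes of $U$ with a failure mark in the current period. Nodes belong to $Y$ independently, with probability at most $f\tau$. If $X$ is a connected component of $[Y]$, Lemma 1 gives $|X\setminus Y|\le\Delta|X\cap Y|$. So $X$ is $(\Delta+1)$-dense, and Lemma 2 applies when $f\tau$ is small. ∎

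### Uniform repair protocols

Uniform repair cannot follow an order, so a large damaged region may spread while it is being healed. The next condition ensures that healing wins.

A *$(\Lambda,c)$-healing weight* for a set $B\subset V$, where $\Lambda\ge1$ and $0<c<1$, is a function $w:V\to(0,\infty)$ such that
$$w(u)\le\Lambda w(v)\ \text{ for all neighbors }u,v,\qquad w(\operatorname{Rep}S)\ge c\,w(S)\ \text{ for all finite }S\subset B.\tag{3}$$
Here $w(S)=\sum_{v\in S}w(v)$. The weight is used only in the proof, and the controller need not know it.

**Theorem 2.** *For each $\delta\in(0,1)$ there is $C=C(\Delta,\Lambda,c,\delta)$ such that uniform repair at any rate $r\ge Cf$ has the following properties.*

*(a) If $V$ has a $(\Lambda,c)$-healing weight, then for all $v$ and $t$,*
$$P(v\text{ is dead at time }t)\le\delta.$$

*(b) If $G$ has $N$ nodes and every ball of radius $R$ has a $(\Lambda,c)$-healing weight, then for all $v$ and $t$,*
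$$P(v\text{ is dead at time }t)\le\delta+CN(1+ft)\,\delta^R.$$

There are two basic sources of healing weights.

*Expansion.* Suppose that every finite $S\subset B$ has at least $\kappa|S|$ outgoing edges, and that $k_v\le k<\kappa+1$ for all $v$. Then $\kappa|S|\le(k-1)|S|+\Delta|\operatorname{Rep}S|$, so $w\equiv1$ is a healing weight.

*Height.* Suppose that $h:V\to\mathbb R$ changes by a bounded amount across edges, and that each $v\in B$ has at least $k_v$ neighbors with $h\ge h(v)+1$. Put $w=(2\Delta)^h$. Each node of $\Theta(S)$ has a neighbor in $S$ that is at least $2\Delta$ times heavier. Each node is used in this way at most $\Delta$ times, so $w(\Theta S)\le w(S)/2$.

Every condition in [14, Definition 2.5] implies one of these two, with $h$ the distance from a root in the second case. The next two subsections prove Theorem 2.

### Histories of damage

We first fix constants that depend only on $\Delta,\Lambda,c$. Put
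$$\theta=\max\Big(1-c,\frac{\Delta}{\Delta+1}\Big),\qquad \xi=\theta^{-1/4},\qquad A=\frac1{1-\sqrt\theta}.$$
Choose, in this order, $\lambda\in(0,1]$, $\sigma>1$ and an integer $K\ge1$ such that
$$\Lambda^\lambda\le\xi,\qquad A\xi\sigma^{-\lambda}\le\tfrac12,\qquad A\xi\sigma\theta^K\le\tfrac12.\tag{4}$$

Divide time into periods $n=0,1,\dots$ of length $\tau$, and divide each period into $K$ equal parts. A *cell* $(v,n)$ is a *fault* if $v$ has a failure mark in period $n$, or has no repair attempt in some part of that period. Cells are faults independently, with probability at most $f\tau+Ke^{-r\tau/K}$. Let $Y_n$ be the set of $v\in U$ for which $(v,n)$ is a fault. Starting from $T_{-1}=Y_{-1}=\emptyset$, define
$$Z_n=Y_n\cup\big(U\cap B(Y_{n-1},K)\big),\qquad T_n=\big[\Theta^K(T_{n-1})\cup Z_n\big].$$

**Lemma 3.** *Throughout period $n$, the dead set is contained in $T_n$.*

*Proof.* Assume inductively that this holds at the start of the period. Put $T^0=T_n$ and $T^{i+1}=\Theta(T^i)\cup Y_n$. These sets decrease and contain $Y_n$. They are closed, because only repairable nodes are removed.

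Suppose the dead set lies in $T^i$ at the start of part $i+1$. It stays there, since failure marks fall in $Y_n$ and a cascade cannot leave a closed set. A node of $\operatorname{Rep}(T^i)\setminus Y_n$ is therefore supported throughout this part. It receives an attempt and no failure mark, so the dead set ends the part inside $T^{i+1}$.

The map $\Theta$ is monotone and has range one. Induction on $i$ thus gives $T^i\subset\Theta^i(T_n)\cup B(Y_n,i)$. In particular $T^K\subset T_{n+1}$. ∎

Call $(v,n)$ an *event* if $v\in T_n$. Events are of three kinds.

- A *source* has $v\in Z_n$. It has no causes.
- An *old* event has $v\in\Theta^K(T_{n-1})\setminus Z_n$. Its causes are all events $(u,n-1)$ with $u\in B(v,K)$. They include $(v,n-1)$.
- A *new* event is added by the cascade that defines $T_n$, run in a fixed order. Its causes are the events $(u,n)$ with $u$ a cause of $v$ in that cascade.

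Order the events so that causes precede effects. A *cluster* is a finite nonempty set of events that contains all causes of its members and is connected by the relation of cause and effect. Two events are *linked* if they are causes of the same event. Linked events lie in the same period, at distance at most $2K$.

Suppose that every event of a cluster, other than a source, has a $+$ arrow and a $-$ arrow, each pointing to one of its causes. Following the arrows of one sign from an event traces a *line*, which ends at a source. A *chain* from $x$ to $y$ consists of events $x=x_1,y_1,\dots,x_j,y_j=y$, together with the $+$ lines from the $x_i$ and the $-$ lines from the $y_i$, subject to three conditions:

- the lines from $x_i$ and $y_i$ end at the same source;
- $y_i$ is linked to $x_{i+1}$ for $i<j$;
- lines of the same sign are disjoint.

In particular, the $j$ sources are distinct. The next lemma is the two-pole form of Toom's construction [3–6].

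**Lemma 4.** *For every choice of arrows, and all $x,y$ in a cluster, there is a chain from $x$ to $y$ within that cluster.*

*Proof.* We use induction on the size of the cluster. A cluster of one event is a source, and the claim is trivial. Otherwise, remove the latest event $e$. What remains is a disjoint union of clusters, each containing a cause of $e$. If $x=e$, replace $x$ by the end of its $+$ arrow. If $y=e$, replace $y$ by the end of its $-$ arrow.

If the resulting events $x',y'$ lie in one smaller cluster, use induction there. If not, choose causes $u,u'$ of $e$ in their respective clusters, and concatenate chains from $x'$ to $u$ and from $u'$ to $y'$. The events $u,u'$ are linked, and the two chains are disjoint. Finally, restore $e$ at the start of the first $+$ line if $x=e$, and of the last $-$ line if $y=e$. ∎

### Random arrows

Toom's argument chooses arrows along which a linear function makes steady progress. Condition (3) provides no such function, and it gives progress only on average. We therefore choose the arrows at random.

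Call two cells adjacent if their nodes are within distance $2K$ and their periods differ by at most one. This graph has degrees less than $\Gamma=3\Delta^{2K+1}$. Its marked vertices are the faults.

**Lemma 5.** *There is $M=M(\Delta,\Lambda,c)$ with the following property. If the nodes of a cluster lie in a set with a $(\Lambda,c)$-healing weight, then any two events of the cluster, possibly equal, lie in a common $M$-dense set of cells.*

*Proof.* Fix the cluster and write $w(v,n)=w(v)$. All vectors and matrices below are indexed by its events.

*Step 1: two flows.* We use the weighted form of Hall's theorem, which follows from the max-flow min-cut theorem. Suppose that each $x$ in a finite set has a set $\mathcal N(x)$ of allowed targets, and that $\omega(X)\le\rho\,\omega(\mathcal N(X))$ for all subsets $X$, where $\omega>0$. Then there are probability distributions $P(x,\cdot)$ on $\mathcal N(x)$ with $\sum_x\omega(x)P(x,y)\le\rho\,\omega(y)$ for all $y$. We abbreviate this as $\omega P\le\rho\omega$. In each use below, the hypothesis can be checked one period at a time.

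For a new event $x$, let $\mathcal N(x)$ consist of $x$ and its causes. A set $X$ of new events satisfies $X\subset\Theta(\mathcal N(X))$, so (3) gives $w(X)\le\theta\,w(\mathcal N(X))$. By (3), $X$ contains no scar, so Lemma 1 gives $|X|\le\theta|\mathcal N(X)|$. We obtain two kernels from the new events, with
$$wP_+^{\rm new}\le\theta w,\qquad \mathbf 1P_-^{\rm new}\le\theta\mathbf 1.$$

For an old event $x$, let $\mathcal N(x)$ be its set of causes. Since $\Theta^K$ has range $K$, a set $X$ of old events satisfies $X\subset\Theta^K(\mathcal N(X))$, as sets of nodes. By (3) there is a kernel from the old events with
$$wP_+^{\rm old}\le\theta^Kw.$$
Let $P_-^{\rm old}$ send each old event $(v,n)$ to $(v,n-1)$.

The kernels $P_\pm=P_\pm^{\rm new}+P_\pm^{\rm old}$ define two random walks, stopped at the sources. A walk may pause at a new event, with probability at most $\theta$ at each step.

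*Step 2: both walks spread out.* Put
$$W_+(v,n)=w(v)\sigma^n,\qquad W_-=W_+^{-\lambda}.$$
A step from a new event stays in its period and moves by at most one edge. Step 1 and (4) therefore give
$$\xi\,W_\pm P_\pm^{\rm new}\le\sqrt\theta\,W_\pm,\qquad \xi\,W_\pm P_\pm^{\rm old}\le\frac1{2A}W_\pm.$$
Indeed, the factors for new events are $\xi\theta$ and $\xi\theta\Lambda^\lambda$, and those for old events are $\xi\sigma\theta^K$ and $\xi\sigma^{-\lambda}$.

Let $\ell$ be the number of steps of a walk. Decompose the walk at its steps from old events, and sum the geometric series over each run of steps from new events. For every source $s$ this gives
$$\sum_xW_\pm(x)\,E_x^\pm\big[\xi^\ell;\text{ the walk ends at }s\big]\le A\sum_{i\ge0}2^{-i}\,W_\pm(s)=2A\,W_\pm(s).\tag{5}$$

*Step 3: the two weights cancel.* Put $p_+=1+1/\lambda$ and $p_-=1+\lambda$. These exponents are conjugate, with $p_-\le p_+$ and $\lambda/p_-=1/p_+$. Let $\zeta=\xi^{1/p_+}>1$, and define
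$$g_\pm(x,s)=E_x^\pm\big[\zeta^\ell;\text{ the walk ends at }s\big],\qquad F_\pm(x,s)=\Big(\frac{W_\pm(x)}{W_\pm(s)}\Big)^{1/p_\pm}g_\pm(x,s).$$
Let $\psi\ge0$ be a function on the sources, and let $s$ denote the endpoint of the walk. Jensen's inequality and $\zeta^{p_\pm}\le\xi$ give
$$(F_\pm\psi)(x)^{p_\pm}\le W_\pm(x)\,E_x^\pm\big[\xi^\ell\,\psi(s)^{p_\pm}/W_\pm(s)\big].$$
Summing over $x$ and using (5), we find that $F_\pm$ has operator norm at most $(2A)^{1/p_\pm}$ for the $p_\pm$-norm. By duality, $Q=F_+F_-^{\mathsf T}$ has operator norm at most $2A$ for the $p_+$-norm. Its entries are
$$Q(x,y)=\Big(\frac{W_+(x)}{W_+(y)}\Big)^{1/p_+}\sum_sg_+(x,s)\,g_-(y,s).$$

Let $J(y,x)=(W_+(y)/W_+(x))^{1/p_+}$ if $y$ and $x$ are linked, and $J(y,x)=0$ otherwise. The row and column sums of $J$, and hence its operator norm, are at most $A'=(\Lambda\Delta)^{2K+1}$. An entry of a matrix is bounded by its norm, so
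$$\big(Q(JQ)^{j-1}\big)(x,y)\le(2AA')^j.\tag{6}$$
The weight factors in this product telescope to $(W_+(x)/W_+(y))^{1/p_+}$.

*Step 4: some chain is short.* Label the two given events $x,y$ so that $W_+(x)\ge W_+(y)$. Choose all arrows independently, drawing the $\pm$ arrow at $e$ from $P_\pm(e,\cdot)$ conditioned on moving. A line then has the law of the corresponding walk with its pauses deleted.

For a possible chain $\gamma$ from $x$ to $y$, let $j(\gamma)$ be its number of sources and $\ell(\gamma)$ its total number of steps. Let $P(\gamma)$ be the probability that the arrows agree with it. Lines of the same sign are disjoint, so $P(\gamma)$ is the product of the probabilities of its lines. Deleting pauses only shortens a walk, so (6) implies
$$\sum_{\gamma:\,j(\gamma)=j}P(\gamma)\,\zeta^{\ell(\gamma)}\le(2AA')^j.$$
If every chain had $\zeta^{\ell(\gamma)}\ge(6AA')^{j(\gamma)}$, we would get $\sum_\gamma P(\gamma)\le\sum_{j\ge1}3^{-j}=1/2$. But this sum is at least $1$ by Lemma 4. Some chain therefore has
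$$\ell\le M_0\,j,\qquad M_0=\frac{\log(6AA')}{\log\zeta}.$$

The events of this chain form a connected set of at most $\ell+2j$ cells. Every source is a fault or is adjacent to one. Add one such fault for each source. A fault serves at most $\Gamma$ sources, so the enlarged set has at most $(M_0+3)j$ cells and at least $j/\Gamma$ faults. Take $M=(M_0+3)\Gamma$. ∎

*Proof of Theorem 2.* Choose $\varepsilon\le1/2$ from Lemma 2 with $\eta=\delta^{4K}$. Put $\tau=\varepsilon/(2f)$ and $C=(2K/\varepsilon)\log(2K/\varepsilon)$. For $r\ge Cf$, each cell is a fault with probability at most $\varepsilon$. Let $t$ lie in period $n$, so that $n+1\le C(1+ft)$.

(a) If $v$ is dead at time $t$, then $(v,n)$ is an event by Lemma 3. This event and all its ancestors form a cluster. By Lemma 5, $(v,n)$ lies in an $M$-dense set, which has probability at most $\eta\le\delta$.

(b) If $R<4K$, note that any death requires a fault in periods $0,\dots,n$. This has probability at most $N(n+1)\eta\le N(n+1)\delta^R$. Now let $R\ge4K$.

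Suppose that some cluster in these periods has two nodes more than $R-K$ apart, and take such a cluster with the fewest events. Removing its latest event $(u,n')$ leaves clusters of spatial diameter at most $R-K$, each containing a cause of $(u,n')$. The whole cluster therefore lies in $B(u,R)$. By Lemma 5, its two distant events lie in an $M$-dense set, which must have at least $(R-K)/(2K)\ge R/(4K)$ cells. By Lemma 2 and a union bound, this has probability at most $N(n+1)\delta^R$.

If there is no such cluster, the ancestors of any event $(v,n)$ lie in $B(v,R)$, and the argument for (a) applies. ∎

The proof also covers the synchronous automaton in which a node is alive at the next step exactly when it is supported and escapes the noise. Each part of a period is then one step, a fault is a cell containing a noise event, and Lemma 3 holds as before.

### Phase diagram for repair

High interdependence can be sustained only by exponential growth.

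**Proposition 1.** *If $\Delta|B(v,R)|<\big(I/(1-I)\big)^R$, then $v$ lies in a scar contained in $B(v,R)$.*

*Proof.* Let $D$ be the union of the scars in $B(v,R)$, and suppose that $v\notin D$. Every nonempty $S\subset B(v,R)\setminus D$ has a node $u$ with at least $k_u$ neighbors outside $S\cup D$, since otherwise $S\cup D$ would be a scar. Write $b(S)=e(S,V\setminus(S\cup D))$. As in (1), $I\operatorname{vol}S\le e(S)+b(S)$. Since $\operatorname{vol}S\ge2e(S)+b(S)$, we obtain $b(S)\ge(2I-1)\operatorname{vol}S$.

Put $S_i=B(v,i)\setminus D$. For $i<R$, the edges counted by $b(S_i)$ and $b(S_{i+1})$ are distinct, and each has an endpoint in $S_{i+1}\setminus S_i$. Hence
$$\operatorname{vol}S_{i+1}-\operatorname{vol}S_i\ge(2I-1)(\operatorname{vol}S_i+\operatorname{vol}S_{i+1}).$$
So $\operatorname{vol}S_{i+1}\ge\frac I{1-I}\operatorname{vol}S_i$. As $\operatorname{vol}S_0\ge1$, this contradicts the hypothesis. ∎

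Say that uniform repair *preserves* a set of nodes if, for each $\delta>0$, some finite rate keeps each of them alive with probability at least $1-\delta$ at each time. By a *lattice* we mean $\mathbb Z^d$ with $x$ joined to $x+y$ for all $y$ in a finite, nonempty, symmetric set of nonzero offsets.

**Corollary 1.**

*(a) If balls grow subexponentially and $I>1/2$, every node eventually dies permanently under every protocol of finite intensity.*

*(b) Uniform repair preserves a lattice if and only if $I\le1/2$.*

*(c) On any tree of bounded degree, uniform repair preserves the set of all nodes that lie in no scar. It preserves the $z$-regular tree if and only if $I\le1-1/z$.*

*Proof.* Part (a) and the necessity in (b) follow from Proposition 1 and Theorem 1(a). For sufficiency in (b), choose a linear function $h$ with $|h(y)|\ge1$ on every offset. Half the neighbors of each node are higher, so $h$ gives a healing weight.

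For (c), take the order on $H$ from the proof of Theorem 1. Since $H$ induces a forest, there is a function $h$ with $h(u)=h(v)+1$ whenever $u$ is an earlier neighbor of $v$. Apply Theorem 2(a) to $H$. On the regular tree, every finite nonempty set has a node with at least $z-1$ outside neighbors, so there are no scars if $k_v\le z-1$. If $k_v=z$, every edge is a scar. ∎

The regular trees show that the growth rate $I/(1-I)$ in Proposition 1 is sharp at $I=1-1/z$.

### Role of network topology

Every finite network dies eventually, since $V$ itself is a scar. Topology determines how its lifespan depends on its size.

**Corollary 2.**

*(a) Suppose that $|B(v,R)|\le\mu(R+1)^d$ for all $v,R$, and that $I>1/2$. Under any protocol of intensity $r\ge f$, the lifespan is at most $C(r/f)^{m-1}/f$. The constants $C,m$ depend on $\mu,d,I$ but not on $N$.*

*(b) For a fixed lattice wrapped on a torus of side $L$, and $I\le1/2$, uniform repair at a rate independent of $L$ gives a lifespan at least exponential in $L$.*

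*(c) Fix $z$, $\beta>0$ and $I\le1-1/z$. On $z$-regular graphs of girth at least $\beta\log N$, uniform repair at a suitable rate independent of $N$ gives a lifespan exceeding any prescribed power of $N$, for large $N$.*

*Proof.* (a) By Proposition 1, every node lies in a scar of at most $m=m(\mu,d,I)$ nodes. Take $a=20$ in (2). For $t\ge1/r$, the last term there is at most $\exp[-20mrt\,(f/(160mr))^m]$. This is below $0.05$ at the stated time.

(b) Center the coordinates at any node. In the linear height of Corollary 1(b), replace each coordinate by a $1$-Lipschitz $L$-periodic function that equals it on $[-L/4,L/4]$. This gives a healing weight for a ball of radius proportional to $L$, with constants independent of $L$. Apply Theorem 2(b) with $\delta=0.1$.

(c) If the girth is at least $2R+2$, every node of $B(v,R)$ has at least $z-1$ neighbors farther from $v$. Use the distance from $v$ as the height, and take $\delta$ small in Theorem 2(b). ∎

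For $1/2<I\le1-1/z$, a $z$-regular torus and a $z$-regular graph of large girth have the same mean-field equation in [2]. Yet at a sufficiently large fixed repair rate, the first has a bounded lifespan and the second does not.

## A network that ages without scars

On lattices and trees, uniform repair works whenever any protocol does. This fails in general. A related failure of the erasure criterion, for automata with more than two states, is studied by Gács and Törmä [17].

**Theorem 3.** *There is a connected infinite network with degrees at most $10$ that, for $I=1/6$, has no scars and has the following property. Under uniform repair at any rate $r$, every node is dead at time $t$ with probability tending to $1$ as $t\to\infty$.*

By monotonicity, no protocol $r(t)\le r$ does better. By Theorem 1, a sweep preserves the same network.

*Proof. Construction.* An *amplifier* $\mathcal A_j$ is a complete binary tree of depth $j$, directed away from its root, with additional arcs joining its $2^j$ leaves in a directed path. The last leaf is its *output*. Amplifiers are joined in series by an arc from an output to the next root. Let $\mathcal B_n$ be the series $\mathcal A_1\to\dots\to\mathcal A_n$, and form the acyclic directed graph
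$$\cdots\to\mathcal B_3\to\mathcal B_2\to\mathcal B_1.$$

Replace each arc $x\to y$ by three new nodes $a,a',b$ and the undirected edges $xa,xa',ab,a'b,by$. Attach six pendant nodes to each $b$, and to each original vertex of in-degree two. All degrees are at most $10$. For $I=1/6$, the threshold of an original vertex equals its in-degree. Each $b$ has threshold $2$, and all remaining nodes have threshold $1$.

The *module* of an original vertex $x$ consists of $x$, the nodes $a,a',b$ of its outgoing arcs, and all pendants attached to these. Order the modules so that arcs point forward, and order each module as just listed. Every node $v$ then has at least $k_v$ earlier neighbors. The earliest node of any finite set is thus repairable, so there are no scars.

*Spreading and persistence.* Call $x$ *off* if its whole module is dead. In that state only $x$ itself can be supported, and only if the nodes $b$ of all its incoming arcs are alive. So $x$ stays off until it receives an attempt at a time when no predecessor is off.

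Call $x$ *struck* in a unit time interval if every node of its module has a failure mark there and none has an attempt. A struck vertex is off at the end of the interval. Strikes are independent for different modules and for disjoint intervals, and each has probability at least some $\pi=\pi(r,f)>0$. Two facts follow. In each, the exceptional event depends only on the marks and attempts in the time window concerned.

(i) Suppose $x$ stays off for $s$ unit intervals, and $y$ is at directed distance at most $i$ from $x$. Then $y$ is off at the end, provided that the vertices along a fixed shortest path are struck in order. This proviso fails with probability at most $P(\mathrm{Bin}(s,\pi)<i)$.

(ii) Suppose all of $\mathcal A_j$ is off. Then its output stays off until the $2^j$ leaves have received attempts in order. This happens within time $s$ with probability at most $(rs)^{2^j}/(2^j)!$.

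*Amplification.* If $\mathcal A_j$ is entirely off, then $\mathcal A_{j+1}$ is entirely off $j^2$ time units later, except on an event of probability at most
$$\frac{(rj^2)^{2^j}}{(2^j)!}+2^{j+2}P\big(\mathrm{Bin}(j^2,\pi)<j+2\big).$$
By Chernoff's bound these terms are summable. Choose $j_0$ so that their sum over $j\ge j_0$ is at most $1/2$.

For $n\ge j_0$, a *trial* in $\mathcal B_n$ succeeds if all of $\mathcal A_{j_0}$ is struck in its first unit interval, and none of the exceptional events for $j=j_0,\dots,n-1$ occurs in the successive windows that follow. A trial lasts at most $n^3$ time units, and a successful trial ends with $\mathcal A_n$ entirely off. It succeeds with probability at least $\pi'=\frac12\pi^{2^{j_0+1}}$, whatever the value of $n$. Trials in disjoint time windows are independent.

Fix an original vertex $y$. For large $n$, it lies at directed distance at most $n^3$ from the output of $\mathcal B_n$. Given $t\ge2n^4$, run $n$ trials in $[t-2n^4,t-n^4]$. After a success, (ii) keeps the output off until time $t$, and (i) then turns $y$ off. Hence
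$$P(y\text{ is not off at time }t)\le(1-\pi')^n+n\frac{(2rn^4)^{2^n}}{(2^n)!}+P\big(\mathrm{Bin}(n^4,\pi)<n^3\big).$$
The right side tends to $0$ as $n\to\infty$. Every node belongs to a module, so the theorem follows. ∎

## Discussion

These results separate two reasons why maintenance can fail at every repair rate. The first is irreparable local damage, which defeats every protocol of finite intensity and is unavoidable in networks of polynomial growth when $I>1/2$. The second is damage that remains repairable but spreads faster than unordered repair can remove it. A sweep in the right order overcomes the second. For undirected networks of bounded degree, this answers the question in [1] about non-uniform repair: there are networks that it preserves and that no uniform rate can. A healing weight rules out both kinds of failure.

Several limits should be kept in view. Theorem 1 is an exact criterion, whereas Theorem 2 is a sufficient condition that gives exact answers on lattices and trees. We have not characterized all networks that uniform repair preserves, and our constants do not locate the optimal repair rate. Lemma 1 needs undirected edges, and the degree bound excludes scale-free networks.

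The negative results also depend on the rule that nodes are revived one at a time, and only when supported. An intervention that replaces a whole block of nodes could remove a scar. This suggests a further control problem: to find the block size and frequency that preserve a highly interdependent spatial network at least cost.
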